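# From Deniability to Differential Privacy in Continuous Data Publishing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Generalization publishes only true statements about real records, but generalized releases can be cross-examined. Differential privacy withstands such attacks. Known ways of combining it with truthful generalization discard either a constant fraction of the table or some records from every equivalence class. We show that the necessary loss is governed, table by table, by a syntactic condition.

Fix $m$ admissible classes, of which a raw record matches at most $\Delta$. Call a release *$K$-deniable* if it stays truthful whenever $K$ raw records are changed. We give a polynomial-time, always truthful, $k$-anonymous, $(\varepsilon,\delta)$-differentially private algorithm. With probability $1-\delta$, it suppresses no more records than the best $K$-deniable release, for $K=\Delta(k+1/\varepsilon)\,\mathrm{polylog}(m/\delta)$. The factor $\Delta$ is unavoidable. Conversely, for small $\delta$, no always truthful private algorithm improves in expectation by more than one record on the best $\lfloor\ln(1/\delta)/(2\varepsilon)\rfloor$-deniable release, on any table.

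We extend the guarantee to $T$ cumulative releases of up to $n$ records with public timestamps, under one privacy budget, with $K=\Delta(k+1/\varepsilon^2)\,\mathrm{polylog}(nmT/\delta)$. For an arbitrary arrival order, the comparison is with releases whose classes already matched $K$ records at the first release. For a random order this restriction is not needed.

## 1. INTRODUCTION

A data holder owns a table of person-specific records. Each record has a quasi-identifier (QID) and a sensitive value. In $k$-anonymization [25], the holder makes the QIDs less specific until every published QID occurs at least $k$ times. The result is *truthful*: every published row describes a distinct real record.

Fung, Wang, Fu and Pei [11] asked how to keep publishing such a table as it grows, without delaying records or adding counterfeits. They showed that individually $k$-anonymous releases can be combined in *correspondence attacks*. Their analysis rests on *generators*, the raw tables that could have produced the releases. A fact is disclosed when it holds in all generators.

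This leaves a basic question. Having many generators stops an attacker who needs certainty, but not one who knows the algorithm and reasons with probabilities. Differential privacy [9] stops both. How much more data must a truthful publisher give up to obtain it, and how does that amount grow with the number of releases?

### 1.1 The Publishing Model

The holder first decides which generalized records are specific enough to be useful. We call them *classes*. For example, the holder may accept any of $\Delta$ global recodings, so that every raw record matches at most $\Delta$ classes.

Each release has one row for every record collected so far. The row is either a class that the record matches or a fully suppressed row. The objective is to suppress as few records as possible.

### 1.2 Sharing the Suppressed Records

**EXAMPLE 1.1.** Let the QID be [Town, Job], and consider 20 records with the same sensitive value.

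| | Nurse | Clerk |
|---|---|---|
| North | 5 | 5 |
| South | 5 | 5 |

Suppose that the release must remain truthful whichever two records are changed. If the only classes are [North, ∗] and [South, ∗], each can be published 8 times, and 4 records are suppressed. With $q$ towns, $2q$ records are suppressed.

Now also admit [∗, Nurse] and [∗, Clerk]. Publish each town 5 times and each job 4 times. If two records change, the others can be reassigned to fill these 18 rows. Only 2 records are suppressed. With $q$ towns, $q$ jobs and 5 records per cell, the number is still 2. ∎

Overlapping classes thus let a few suppressed records cover for the whole table. It is not clear that a private algorithm can exploit this. It must perturb the class counts, and adding independent errors can overstate the number of records in a union of classes. Lowering every count avoids the problem, but brings back a loss for every class.

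### 1.3 Contributions

We answer three questions.

- *How many records must a truthful private release suppress?* We define $k$-deniability through generators and compute its minimum cost $\mathrm{OPT}_k(D)$ in polynomial time. For small $\delta$ and $k$ about $\ln(1/\delta)/(2\varepsilon)$, this cost, less one, is a lower bound on every table $D$. It holds even for an algorithm designed for $D$ (Section 4).
- *Can a private algorithm attain the cost of deniability?* Yes, after multiplying the deniability parameter by $\Delta$ and logarithmic factors. The algorithm suppresses at most $\mathrm{OPT}_K(D)$ records with high probability, with no approximation factor and no extra loss per class (Section 5).
- *Can this be sustained over many releases?* Yes, with $K$ polylogarithmic in their number. Each release competes with the best one-time $K$-deniable release of the current table that uses classes already large at the start. For randomly ordered records, it competes with all $K$-deniable releases (Section 6).

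## 2. RELATED WORK

[11] characterizes correspondence attacks on two globally recoded releases and proposes a heuristic anonymizer. We adopt its cumulative releases, public timestamps and generators. We differ in allowing overlapping classes and suppression. [26] protects republished data by adding counterfeits. [12] shows that independently anonymized releases compose badly. [14] defines anonymity through matchings between records and generalized rows. None of these gives a differentially private truthful release. The two approaches to privacy are compared in [6].

[21] and [3] obtain differential privacy and truthfulness by sampling before generalization. For $\varepsilon\le1$ they discard a constant fraction of the table. Thresholded noisy counts [20] can be made truthful by lowering them, at a cost of order $\log(1/\delta)/\varepsilon$ per published class. Continual counters [5, 8] extend this to many releases, again with a loss per class. Lowering counts that have relative error [13] loses a fraction of the table. Private allocation [17] similarly holds back some supply of every good. On well-connected tables, our total loss is polylogarithmic in the number of classes.

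[2] develops instance optimality by comparing an algorithm with competitors that have a smaller privacy budget. Our lower bound uses the same group-privacy idea. A generic exponential mechanism over releases gives a guarantee that deteriorates linearly with $m$. Our algorithms avoid this dependence.

Several tools are borrowed. Lemma 5.2 is a form of Shapley's complementarity for assignments [24]. Cut counting [18] was used for privacy in [15]. Sampling Gaussians from a program with a log-determinant regularizer comes from [10]. Thin trees appear in [1], the alternation of cuts and matchings in [19], and private subtree sums on a public graph in [16]. In our setting the graph is itself private.

## 3. PROBLEM STATEMENTS

Let $V$ be a public set of $m\ge2$ classes. Every possible raw record matches at most $\Delta$ of them. Typically a class is a generalized QID together with an exact sensitive value. The domain includes a value $\bot$, such as a missing record, that matches no class.

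For a table $D$ and $S\subseteq V$, let $f(S)$ be the number of records matching some class in $S$. This function is monotone and submodular. Let $V_k=\{v:f(\{v\})\ge k\}$. For a vector $y$, write $y(S)=\sum_{v\in S}y_v$.

### 3.1 Generators and Deniability

**DEFINITION 3.1 (GENERATOR).** A *release* for a table of $n$ records is a vector $y\in\mathbb Z_{\ge0}^V$ with $y(V)\le n$. It consists of $y_v$ rows equal to $v$, for each class $v$, and $n-y(V)$ suppressed rows, which match everything. A table *generates* $y$ if its records can be assigned one-to-one to matching rows. The release is *truthful* if the actual table generates it. ∎

**DEFINITION 3.2 (DENIABILITY).** A release is *$k$-deniable* for $D$ if it is generated by every table obtained from $D$ by changing at most $k$ records. $\mathrm{OPT}_k(D)$ is the least number of suppressed rows in such a release. ∎

If all releases in a sequence are $k$-deniable, changing any $k$ records gives a generator of the entire sequence. Reasoning about generators therefore excludes no values for any $k$ individuals, even when all other records are known.

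A *stream* is a sequence of records with public timestamps in $1,\dots,T$, fixed in advance. The table $D_t$ contains the records with timestamp at most $t$. Two tables or streams are *neighbors* if they differ in the value of one record. An algorithm is *$(\varepsilon,\delta)$-private* if its complete outputs on neighbors satisfy $\Pr[E]\le e^\varepsilon\Pr'[E]+\delta$ for every event $E$.

Throughout, $0<\varepsilon\le1$ and $0<\delta\le1/10$, and the first table has at least $k$ records. We use the Laplace and Gaussian mechanisms, the AboveThreshold test, and basic and advanced composition as stated in [9]. Running times assume that real-valued noise can be sampled.

### 3.2 Two Problems

**DEFINITION 3.3 (DETECTION).** Given $D$, $y$ and $k$, decide whether $y$ is $k$-deniable, and compute $\mathrm{OPT}_k(D)$. ∎

**DEFINITION 3.4 (ANONYMIZATION).** Call a release *valid* if it is $k$-deniable and every $y_v$ is a multiple of $k$. Produce valid releases, privately, with few suppressed rows. ∎

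A valid release is truthful. It has at least $k$ suppressed rows, so it is also $k$-anonymous.

## 4. DETECTION

### 4.1 The Cost of Deniability

By Hall's theorem, $D$ generates $y$ if and only if $y(S)\le f(S)$ for all $S$. Changing $k$ records lowers $f(S)$ by at most $\min(k,f(S))$, and changing them to $\bot$ attains this. Hence $y$ is $k$-deniable if and only if

$$y(S)\le\max(0,\,f(S)-k)\qquad\text{for all }S\subseteq V.\tag{1}$$

To test (1), minimize the submodular function $f-y$ over the sets containing $v$, for each $v$ with $y_v>0$. This takes polynomial time.

We need two classical facts [23, Chapters 44 and 48].

- *Greedy vectors.* Let $r$ be monotone and submodular with $r(\emptyset)=0$. Order its ground set, and let $z_v$ be the increase in $r$ when $v$ is added to its predecessors. Then $z\ge0$ and $z(S)\le r(S)$ for all $S$, with equality on the ground set.
- *Dilworth truncation.* Let $\hat f(S)$ be the minimum of $\sum_{Q\in P}(f(Q)-k)$ over the partitions $P$ of $S$ into nonempty parts. Then $\hat f$ is submodular and computable in polynomial time.

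**THEOREM 4.1.** $\mathrm{OPT}_k(D)=n-\hat f(V_k)$.

PROOF. By (1), a $k$-deniable release vanishes outside $V_k$. Summing (1) over a partition of $V_k$ gives $y(V)\le\hat f(V_k)$.

On nonempty subsets of $V_k$, the function $f-k$ is nonnegative and monotone. Restricting a partition to a subset therefore cannot increase its sum, so $\hat f$ is monotone on $V_k$. A greedy vector of $\hat f$ is integral, satisfies (1), and has total $\hat f(V_k)$. □

**EXAMPLE 4.1.** If the classes are disjoint and each matches at least $k$ records, then $\mathrm{OPT}_k\ge km$.

Suppose instead that every record matches exactly two classes, and view it as an edge between them. Then $\sum_{Q\in P}f(Q)-n$ counts the edges between different parts. In a $2k$-edge-connected graph, there are at least $k|P|$ such edges whenever $|P|\ge2$. Thus $\mathrm{OPT}_k=k$, whatever $m$ is. ∎

### 4.2 Limits of Private Publishing

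**THEOREM 4.2.** Let an $(\varepsilon,\delta)$-private algorithm always output a truthful release, and let $k=\lfloor\ln(1/\delta)/(2\varepsilon)\rfloor$. On every table $D$, its expected number of suppressed rows is at least $\mathrm{OPT}_k(D)-\Delta n\sqrt\delta/\varepsilon$.

PROOF. Fix $S$, and change $\min(k,f(S))$ records matching $S$ to $\bot$. On the changed table, the event $y(S)>\max(0,f(S)-k)$ is impossible. By group privacy, its probability on $D$ is at most $\delta e^{k\varepsilon}/\varepsilon\le\sqrt\delta/\varepsilon$. Since $y(S)\le f(S)$ always,

$$\mathbb E\,y(S)\le\max(0,f(S)-k)+f(S)\sqrt\delta/\varepsilon .$$

Sum this over an optimal partition of $V_k$ and over the singletons outside $V_k$. The values $f(S)$ add up to at most $\Delta n$. Now apply Theorem 4.1. □

The next theorem shows that a matching algorithm must pay for overlap.

**THEOREM 4.3.** For every $\Delta\ge2$ there is a system of $\Delta$ classes with the following property. If an always truthful $(1,1/10)$-private algorithm suppresses at most $\mathrm{OPT}_K(D)$ records with probability $9/10$ on every $D$, then $K>\Delta/15$.

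PROOF. Let a value $o$ match all classes, and let $p_j$ match only class $j$. Choose $b\in\{0,1\}^\Delta$ uniformly. The table has $K$ copies of $o$ and, for each $j$, a record equal to $p_j$ if $b_j=1$ and to $\bot$ otherwise.

The release $b$ is $K$-deniable, so a successful output has $y(V)\ge b(V)$. Truthfulness gives $\sum_j\max(0,y_j-b_j)\le K$. Together these give $\|y-b\|_1\le2K$.

Guessing $b_j=\min(y_j,1)$ therefore errs on an expected fraction of at most $2K/\Delta+0.1$ of the bits. By privacy, each guess errs with probability at least $0.9/(1+e)>0.24$. □

## 5. ANONYMIZATION

In this section $\Lambda=\ln(m/\delta)$, and $C$ denotes a sufficiently large absolute constant.

**THEOREM 5.1.** Let $K\ge C\Delta\Lambda^2(k+\Lambda^2/\varepsilon)$. There is a polynomial-time $(\varepsilon,\delta)$-private algorithm that always outputs a valid release. On every table $D$, with probability at least $1-\delta$, it suppresses at most $\mathrm{OPT}_K(D)$ records.

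Both of our algorithms end with a *guard*. It tests (1) and replaces a failing release by the fully suppressed one. Suppose the unguarded algorithm is $(\varepsilon,\delta/2)$-private, and its releases all pass with probability at least $1-\delta/8$ on every input. The guarded algorithm is then $(\varepsilon,\delta)$-private, since $\delta/2+(1+e^\varepsilon)\delta/8\le\delta$. We therefore analyze the unguarded algorithms. Constants are chosen so that all failure events together have probability at most $\delta/8$.

### 5.1 The Overlap Graph

First add Laplace noise of scale $8\Delta/\varepsilon$ to each $f(\{v\})$. Let $W$ be the set of classes whose noisy count is at least $3K/4$. This *selection step* is $(\varepsilon/4,0)$-private. Barring failure, $V_K\subseteq W\subseteq V_{K/2}$. If $W$ is empty, suppress everything.

From now on, identify a record $e$ with the set of classes in $W$ that it matches. Records for which this set is empty are suppressed. Define

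$$a(S)=\sum_e\frac{|e\cap S|}{|e|},\qquad g=f-a,\qquad w(u,v)=\sum_{e\ni u,v}\frac1{|e|^2}\quad(u\ne v).$$

Thus $a$ splits each record evenly among its classes, and $a(W)=f(W)$. The weights $w$ define the *overlap graph*. Each record contributes total weight less than $1/2$. Write $w(S)$ for the weight between $S$ and $W\setminus S$, and $w(P)$ for the weight between different parts of a partition $P$. Put

$$\sigma=f(W)-\min_P\sum_{Q\in P}\bigl(f(Q)-K/2\bigr),\qquad c=\frac{2\sigma}K,\qquad\kappa=\frac K{4\Delta},$$

where $P$ ranges over the partitions of $W$. Then $1\le c\le m$. The number $c$ plays the role of the number of well-connected components.

**LEMMA 5.1.**

1. $g(S)\ge w(S)$ for all $S\subseteq W$.
2. $|P|\le c+w(P)/\kappa$ for every partition $P$ of $W$.
3. If $W\subseteq V_{K/2}$, every $K$-deniable release supported on $W$ suppresses at least $n-f(W)+\sigma$ records.

PROOF. (1) A record with $p=|e\cap S|/|e|>0$ contributes $1-p$ to $g(S)$ and $p(1-p)$ to $w(S)$.

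(2) Suppose $e$ meets $j$ parts, in proportions $p_1,\dots,p_j$. It contributes $j-1$ to $\sum_Qf(Q)-f(W)$. To $w(P)$ it contributes

$$\tfrac12\Bigl(1-\sum_ip_i^2\Bigr)\ge\tfrac12\bigl(1-\max_ip_i\bigr)\ge\frac{j-1}{2\Delta}.$$

Hence $K|P|/2\le\sigma+2\Delta\,w(P)$.

(3) Equation (1) gives $y(Q)\le f(Q)-K/2$ for each part $Q$. Sum over an optimal partition. □

So it suffices to publish a valid $y$ with $y(W)\ge a(W)-\sigma$.

### 5.2 Algorithm

The algorithm fixes the counts in random rounds, always a little too low. The records left over in one round are offered, through reassignments, to the classes of later rounds. To keep room for these reassignments, round $j$ may move only a fraction $j/J$ of each record away from the even split.

Let $J=\lceil\log_2(100m/\delta)\rceil$ and $\tau=(4J/\varepsilon)\ln(100m/\delta)$. Let $f_j=a+(j/J)g$. This function is a convex combination of $a$ and $f$, so it is monotone and submodular. It is nondecreasing in $j$.

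**Algorithm 1** (one release)

1. Run the selection step and set $y=0$.
2. Independently give each $v\in W$ a round, equal to $j$ with probability $2^{-j}$. Let $W_j$ be the classes of round $j$, and let $\Phi_j=W_1\cup\dots\cup W_j$.
3. For $j=1,\dots,J$:
   - For $I\subseteq W\setminus\Phi_{j-1}$, define $r(I)=\min_{U\subseteq\Phi_{j-1}}\bigl[f_j(I\cup U)-y(U)\bigr]$.
   - List $W\setminus\Phi_{j-1}$ in a public order with $W_j$ first. Let $z$ be the vector of increments of $r$ along this list.
   - For each $v\in W_j$, round $z_v+\mathrm{Lap}(4J/\varepsilon)-\tau-k$ down to a multiple of $k$. Let $y_v$ be this number, or 0 if it is negative.
4. Output $y$.

Each value of $r$ requires one submodular minimization, so the running time is polynomial.

### 5.3 Analysis

**LEMMA 5.2.** Fix $W$, the rounds, and arbitrary values of $y$ on $\Phi_{j-1}$. Changing one record changes $z$ by at most 2 in the $\ell_1$ norm.

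PROOF. It suffices to show that adding a record changes $z$ by at most 1. The addition replaces $f_j$ by $f_j+h$, where $h$ is monotone with values in $[0,1]$. Let $r'$ be the resulting function. Then $0\le r'-r\le1$.

Take $I\subseteq I'$. Let $U$ attain $r(I)$ and let $U'$ attain $r'(I')$. Put $S=I\cup U$ and $S'=I'\cup U'$. Using $U\cap U'$ and $U\cup U'$ as candidates,

$$
\begin{aligned}
r'(I)+r(I')&\le f_j(S\cap S')+h(S\cap S')+f_j(S\cup S')-y(U)-y(U')\\
&\le f_j(S)+f_j(S')+h(S')-y(U)-y(U')\\
&=r(I)+r'(I').
\end{aligned}
$$

So $r'-r$ is nondecreasing along the list. Its increments are nonnegative and sum to at most 1. □

The next lemma says that a set cannot contain many classes of round $j$, and none of a later round, unless its boundary is heavy.

**LEMMA 5.3.** Barring failure, $\Phi_J=W$, and for all $j\le J$ and all $U\subseteq\Phi_j$,

$$|U\cap W_j|\le C_1\Lambda\bigl(c+w(U)/\kappa\bigr),$$

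where $C_1$ is an absolute constant.

PROOF. The first claim fails with probability at most $m2^{-J}$.

Starting from $\{W\}$, repeatedly split a part along an internal cut of weight below $\kappa/2$. The final partition $P$ has $w(P)\le\kappa|P|/2$, so $|P|\le2c$ by Lemma 5.1(2). Within a part $Q$, every nontrivial cut has weight at least $\kappa/2$. Write $w_Q$ for cut weights inside $Q$.

A weighted graph on at most $m$ vertices has at most $m^{2\alpha}$ cuts whose weight is within an integer factor $\alpha$ of its positive minimum cut [18]. Hence at most $4m^{2\alpha}$ subsets $U$ of $Q$ have $w_Q(U)\le\alpha\kappa/2$.

Fix such a subset, and condition on which classes have round at least $j$. Each of these has round exactly $j$ independently with probability $1/2$. So the probability that $U\subseteq\Phi_j$ and $|U\cap W_j|\ge s$ is at most $2^{-s}$.

Take $s=C_1\Lambda\alpha/2$ and a union bound over $Q,j,\alpha$ and $U$. Barring failure, every $U\subseteq Q\cap\Phi_j$ satisfies

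$$|U\cap W_j|\le\tfrac12C_1\Lambda\bigl(1+2w_Q(U)/\kappa\bigr).$$

For a general $U$, sum this over the sets $U\cap Q$. □

PROOF OF THEOREM 5.1. *Privacy.* By Lemma 5.2, each round is $(\varepsilon/(2J),0)$-private. Compose the rounds with the selection step.

*Validity.* Barring failure, every noise value in step 3 has magnitude at most $\tau$. With $A=2\tau+2k$, we then have

$$z_v-A\le y_v\le\max(0,z_v-k).$$

Assume inductively that $y(U)\le f_j(U)$ for all $U\subseteq\Phi_{j-1}$. Then $r(\emptyset)=0$. The function $r$ is monotone, and it is submodular because partial minimization preserves submodularity. So $z$ is a greedy vector.

Let $x$ agree with $y$ on $\Phi_{j-1}$ and with $z$ elsewhere. The inequalities $z(I)\le r(I)$ say that

$$x(S)\le f_j(S)\qquad\text{for all }S\subseteq W.\tag{2}$$

Since $y\le x$ on $\Phi_j$, the induction continues.

Now suppose $y(S)>0$. Let $j$ be the last round in which a class of $S$ receives a positive count. Then $y(S)\le x(S)-k\le f(S)-k$, which is (1).

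*Suppression.* For $0\le j\le J$, define

$$s_j=\max_{U\subseteq\Phi_j}\Bigl[a(U)-y(U)-\frac{j+1}J\,g(W\setminus U)\Bigr].$$

We have $s_0=0$ and $s_J\ge a(W)-y(W)$. In round $j$, the greedy vector has total $r(W\setminus\Phi_{j-1})$, so

$$x(W)=\min_{U\subseteq\Phi_{j-1}}\bigl[f_j(W\setminus U)+y(U)\bigr]=a(W)-s_{j-1}.$$

For $U\subseteq\Phi_j$, applying (2) to $W\setminus U$ gives

$$x(U)\ge a(U)-\frac jJ\,g(W\setminus U)-s_{j-1}.$$

Also $y(U)\ge x(U)-A|U\cap W_j|$, and $g(W\setminus U)\ge w(U)$ by Lemma 5.1(1). Therefore

$$s_j\le s_{j-1}+\max_{U\subseteq\Phi_j}\bigl[A|U\cap W_j|-w(U)/J\bigr].$$

The assumption on $K$ gives $\kappa\ge C_1\Lambda AJ$. By Lemma 5.3, the maximum is at most $C_1\Lambda Ac$. Hence $s_J\le\kappa c\le\sigma$.

Every $K$-deniable release is supported on $V_K\subseteq W$, so Lemma 5.1(3) completes the proof. □

**COROLLARY 5.1.** Let $K$ be an integer as in Theorem 5.1, and suppose $\delta\le(n\Delta K)^{-2}$. Put $\varepsilon'=\ln(1/\delta)/(2K)$. On every table, with probability at least $1-\delta$, the guarded Algorithm 1 suppresses at most one record more than any always truthful $(\varepsilon',\delta)$-private algorithm does in expectation on that table.

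PROOF. Apply Theorem 4.2 with $\varepsilon'$. Its error term is at most $2/\ln(1/\delta)\le1$. □

## 6. BEYOND ONE RELEASE

Repeating Algorithm 1 would make $K$ grow as $\sqrt T$. We avoid this by privately learning a forest along which counting errors can be absorbed. The same forest then serves many releases.

In this section $n\ge3$ bounds the final number of records, and $\Lambda=\ln(nmT/\delta)$.

**THEOREM 6.1.** Let $K\ge C\Delta(k\Lambda^5+\Lambda^{12}/\varepsilon^2)$. There is a polynomial-time online algorithm that always outputs a valid release of $D_t$ at each time $t\le T$. Its whole output is $(\varepsilon,\delta)$-private. On every stream, with probability at least $1-\delta$, the following holds for all $t$: the algorithm suppresses no more records than any $K$-deniable release of $D_t$ whose published classes each match at least $K$ records of $D_1$.

In particular, if all classes match $K$ records of $D_1$, every release suppresses at most $\mathrm{OPT}_K(D_t)$ records. Consider the setting of Example 4.1 in which each record matches two classes. If the graph of $D_1$ is $2K$-edge-connected, no release suppresses more than $K$ records.

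Run the selection step on $D_1$, and keep $W$ fixed afterwards. Set $B=C_2(k\Lambda+\Lambda^8/\varepsilon^2)$, where $C_2$ is a large constant and $C$ is chosen after $C_2$.

### 6.1 Finding Thin Matchings

Let $R\subseteq W$ be public, and put $\rho=|R|$. A matching $M$ on $R$ is *thin* if every $S\subseteq W$ separates at most $4w(S)/B$ of its pairs. The pairs need not be edges of the overlap graph. This matters because publishing an actual edge could expose a record.

For numbers $x_{uv}\in[0,1]$ given on some pairs, let $\Gamma(x)$ be the minimum of

$$\langle w,\ell\rangle=\sum_{\{u,v\}}w(u,v)\,\ell(u,v)$$

over pseudometrics $\ell\le1$ on $W$ that satisfy $\ell(u,v)\ge x_{uv}$ on those pairs. The function $\Gamma$ is convex and is computed by a linear program. Changing a record changes it by at most $1/2$.

We use Bourgain's lemma [4, 22]. There is a number $L=O(\log m)$, with $L\ge1$, for which the following holds. Given a pseudometric $d\le1$ on $R$, one can efficiently sample a 1-Lipschitz function $\psi:R\to[0,1]$ such that $\mathbb E|\psi(u)-\psi(v)|\ge d(u,v)/L$ for all $u,v$.

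Thresholding $\psi$ at a uniform point of $[0,1]$ gives a *random $d$-cut*. It has two properties.

- **(P1)** It separates $u$ and $v$ with probability between $d(u,v)/L$ and $d(u,v)$.
- **(P2)** It extends to a cut of $W$ with expected weight at most $\Gamma(d)$.

For (P2), let $\ell$ attain $\Gamma(d)$. Extend $\psi$ by $\psi(v)=\min_{u\in R}[\psi(u)+\ell(u,v)]$, which is 1-Lipschitz for $\ell$. The extension is used only in the analysis.

Let $I=\lceil128L^2\log_2m\rceil$.

**Procedure 2** (matching on $R$)

Start with the single *cell* $R$. Repeat the following steps at most $4I+1$ times, and return $\emptyset$ if no step returns earlier.

1. Pair up the elements within each cell, leaving at most one per cell. Call the matching $M$. If $|M|<\rho/4$, return $\emptyset$.
2. Let $x\in[0,1]^M$ maximize $B\sum_i(x_i-x_i^2/2)-\Gamma(x)$. Add independent Gaussian noise of standard deviation $\Theta(\Lambda^{-1/2})$ to its entries. Keep the pairs whose noisy value is at most $1/2$. If at least $\rho/8$ pairs are kept, return them.
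3. For a positive definite $R\times R$ matrix $X$ with unit diagonal, write $d_X(u,v)=(1-X_{uv})/2$. Maximize $B\ln\det X-\Gamma(d_X)$, subject to the triangle inequalities for $d_X$ and to $\sum_{uv\in M}d_X(u,v)\ge\rho/(32L)$.
4. Draw $N=\Theta(\Lambda)$ independent vectors $\xi\sim\mathcal N(0,X)$. Give each pair $uv$ a length equal to the average of $(\xi_u-\xi_v)^2/8$. Let $\hat d$ be the shortest-path metric, truncated at 1.
5. Split all cells by one random $\hat d$-cut.

The identity matrix is feasible in step 3. Constants are chosen so that, barring failure, two bounds hold in all calls. The noise in step 2 has magnitude at most $1/4$. Each average in step 4 is within a factor 2 of its mean $d_X(u,v)/2$. Since $d_X$ is a metric, the second bound gives $d_X/4\le\hat d\le d_X$.

**LEMMA 6.1.** Each iteration is $(O(\Lambda/\sqrt B),\delta_1)$-private, for any $\delta_1$ with $\ln(1/\delta_1)=O(\Lambda)$.

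PROOF. Both programs maximize $B\phi-\Gamma$ over a public convex set, with $\phi$ smooth and concave. Let $p$ and $p'$ be the optimizers on neighboring tables. Optimality gives

$$B\langle\nabla\phi(p),p'-p\rangle\le\Gamma(p')-\Gamma(p).$$

Add the corresponding inequality for $p'$ and $\Gamma'$. Since $|\Gamma-\Gamma'|\le1/2$,

$$B\langle\nabla\phi(p)-\nabla\phi(p'),\,p'-p\rangle\le1.\tag{3}$$

In step 2, (3) reads $\|x-x'\|_2^2\le1/B$. The Gaussian mechanism gives the claimed bound for that step.

In step 3, let $\theta_i$ be the eigenvalues of $X^{-1}X'$. Then (3) reads $\sum_i(\theta_i+1/\theta_i-2)\le1/B$. In particular, $\theta_i\le2$ and $\sum_i(\theta_i-1)^2\le2/B$.

Under $X'$, the log-likelihood ratio of the samples in step 4 is distributed as

$$\frac12\sum_{s=1}^N\sum_i\bigl[(\theta_i-1)Z_{si}^2-\ln\theta_i\bigr],$$

with independent standard normal $Z_{si}$. Its mean is at most $N/(2B)$, because $-\ln\theta\le1/\theta-1$. By Bernstein's inequality, it exceeds its mean by at most $O(\sqrt{N\Lambda/B}+\Lambda/\sqrt B)$, except with probability $\delta_1/2$. The total is $O(\Lambda/\sqrt B)$.

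Everything else in the iteration is computed from the noisy values and the samples. □

**LEMMA 6.2.** Barring failure, the returned matching is thin. If $\rho\ge4c$, it has at least $\rho/8$ pairs with probability at least $1/3$.

PROOF. *Thinness.* Fix $S$. In step 2, raise $x_i$ by a small $\eta>0$, capped at 1, on every pair that $S$ separates. Adding $\eta$ times the cut metric of $S$ to $\ell$, and truncating at 1, shows that $\Gamma$ grows by at most $\eta\,w(S)$. Optimality of $x$ therefore gives

$$B\sum_{i\text{ separated by }S}(1-x_i)\le w(S).$$

Every kept pair has $x_i\le3/4$, so the kept pairs are thin.

*Cost of a split.* Suppose step 3 is reached. Then at least $\rho/8$ pairs were rejected, and each has $x_i\ge1/4$. Comparing $x$ with 0 gives $\Gamma(x)\le B|M|/2\le B\rho/4$.

Let $\ell$ attain $\Gamma(x)$. Let $s\in\{\pm1\}^R$ describe a random $\ell$-cut, and put $X^*=\mathbb E\,ss^\top$. By (P1), $X^*$ satisfies the linear constraints of step 3, and $\Gamma(d_{X^*})\le B\rho/4$.

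Mix $X^*$ with the identity matrix, giving the identity weight $1/n$. The mixture is feasible. Its log-determinant is at least $-\rho\ln n$, and its $\Gamma$-value is at most $B\rho/4+1/2$. The optimizer $X$ has unit diagonal, so $\ln\det X\le0$. Comparing $X$ with the mixture yields

$$\Gamma(\hat d)\le\Gamma(d_X)\le2B\rho\Lambda.$$

By (P2), this bounds the expected weight of the extended cut in step 5.

*Number of splits.* Consider the potential $\sum_{u\in R}\log_2|\mathrm{cell}(u)|$, which lies between 0 and $\rho\log_2m$. Whenever a pair of $M$ is separated, the cell of one of its members shrinks by at least half. By (P1), each split lowers the potential by at least $\rho/(128L^2)$ in conditional expectation.

Count only the splits before any failure. Their expected number is at most $I$. Their expected total weight is at most $2B\rho\Lambda I$. By Markov's inequality, with probability at least $1/2$ there are at most $4I$ of them, of total weight at most $8B\rho\Lambda I$.

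*Conclusion.* The assumption on $K$ gives $\kappa\ge32B\Lambda I$. The cells are the restrictions to $R$ of the common refinement of the extended cuts. On the event above, Lemma 5.1(2) bounds their number by $c+\rho/4\le\rho/2$. So step 1 never returns, and the iteration limit is not exhausted. Barring failure, the procedure returns in step 2. □

*Remark.* We have described exact optimizers. The ellipsoid method solves both programs to additive error $\eta$ in time polynomial in their size and $\log(1/\eta)$. By the first optimality inequality in Lemma 6.1 and Pinsker's inequality, this changes the Gaussian outputs by $O(\sqrt{\Lambda\eta})$ in total variation. We choose $\eta$ small enough to absorb this in $\delta$.

### 6.2 Publishing from a Forest

To *build a forest*, start with every class of $W$ as a root. Apply Procedure 2 to the current roots, and in each returned pair make one root the parent of the other. Repeat this $h=\Theta(\Lambda)$ times.

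The depth is at most $h$. While there are at least $4c$ roots, each repetition removes an eighth of them with probability at least $1/3$. Barring failure, fewer than $4c$ roots remain.

Let $\partial(S)$ be the number of forest edges with exactly one end in $S$. Summing over the $h$ matchings gives

$$w(S)\ge\frac B{4h}\,\partial(S)\qquad\text{for all }S\subseteq W.\tag{4}$$

New records only increase $w$, so (4) remains true at all later times.

Let $c_t$ and $\sigma_t$ be the values of $c$ and $\sigma$ for $D_t$. They are computable by Dilworth truncation. For any partition, a record contributes between 0 and $\Delta-1$ to $\sum_Qf(Q)-f(W)$. Hence $c_t$ is nonincreasing in $t$ and has sensitivity at most $2\Delta/K$.

**Algorithm 3** (continuous publishing)

1. Select $W$ from $D_1$.
2. For each $i=0,\dots,\lceil\log_2m\rceil$, run an AboveThreshold test that fires once, when $c_t$ falls below $1.5\cdot2^i$. Build a new forest at time 1, and at each later time at which a test fires.
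3. For each forest and each class $v$, track $a(T_v)$ with a binary-tree counter [5, 8]. Here $T_v$ is the subtree rooted at $v$.
4. At time $t$, use the latest forest. Let $Y_v$ be the estimate of $a(T_v)$, rounded to a multiple of $k$. If $v$ is a root, subtract $2H$ from $Y_v$, where $H$ is defined below. Set
$$y_v=Y_v-\sum_{u\text{ child of }v}Y_u .$$
Replace negative entries by 0 and publish.

PROOF OF THEOREM 6.1. *Privacy.* We give budget $\varepsilon/4$ to each of four parts: the selection, the threshold tests, the forests and the counters. Since the stream is fixed in advance, they compose in this order.

There are $O(\Lambda)$ forests, and hence $q=O(\Lambda^5)$ iterations of Procedure 2. Apply Lemma 6.1 with $\delta_1=\delta/(4q)$. By advanced composition, all forests together are $(\varepsilon_1,\delta/2)$-private, with

$$\varepsilon_1=O(\Lambda^4/\sqrt B+\Lambda^7/B)\le\varepsilon/4.$$

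One record contributes at most $h+1$ in total to the subtree sums of a forest, and it lies in $O(\Lambda)$ dyadic time intervals. So Laplace noise of scale $O(\Lambda^3/\varepsilon)$ on each dyadic sum suffices for all forests together.

*Accuracy of the counters and tests.* Barring failure, every rounded estimate has error at most $H=O(k+\Lambda^5/\varepsilon)$. We take $H$ to be a positive multiple of $k$. Our choice of $B$ gives $B\ge16hH$, so (4) yields $w(S)\ge4H\,\partial(S)$.

The threshold tests have error $O(\Delta\Lambda^2/(\varepsilon K))$, which is below $1/2$. Thus test $i$ fires by the first time that $c_t\le2^i$, and only when $c_t\le2^{i+1}$.

*Validity.* Consider $y$ before negative entries are replaced. In $y(S)-a(S)$, the errors on forest edges inside $S$ cancel. Each edge with one end in $S$ contributes at most $H$ in absolute value. Each root in $S$ contributes between $-3H$ and $-H$. By Lemma 5.1(1),

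$$f(S)-y(S)\ge3H\,\partial(S)+H\cdot(\text{number of roots in }S).$$

A nonempty set either contains a root or has $\partial(S)\ge1$. So the right side is at least $k$. Applying this to the positive entries of any set proves (1) for the published vector.

*Suppression.* Fix $t$, and let $i$ be least with $c_t\le2^i$. Test $i$ has fired by time $t$. Since $c$ is nonincreasing, the latest forest was built when $c$ was at most $2^{i+1}\le4c_t$. That forest has fewer than $16c_t$ roots. Therefore

$$a(W)-y(W)\le48Hc_t=96H\sigma_t/K\le\sigma_t .$$

Replacing negative entries only increases $y(W)$.

Every class of $W$ still matches at least $K/2$ records, and $W$ contains every class that matches $K$ records of $D_1$. Lemma 5.1(3), applied to $D_t$, completes the proof. □

Some dependence on $T$ is necessary. With a single large class, the releases count later arrivals in that class to within $K$. For $\varepsilon=0.1$ and sufficiently small $\delta=O(1/\log T)$, private online counting requires error $\Omega(\log T)$ [7].

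### 6.3 Admitting New Classes

Classes that become large later can be admitted by starting Algorithm 3 again.

**COROLLARY 6.1.** For some $K=\Delta(k+1/\varepsilon^2)\Lambda^{O(1)}$, there is a polynomial-time online algorithm that is $(\varepsilon,\delta)$-private and outputs valid releases on all streams. If the records arrive in uniformly random order, then with probability at least $1-2\delta$ it suppresses at most $\mathrm{OPT}_K(D_t)$ records at every time $t$.

PROOF. Restart Algorithm 3 whenever the table has at least doubled since the last start, taking the current table as the first table. These times are public, and there are at most $1+\log_2n$ runs. Divide $\varepsilon$ and $\delta$ equally among them. Let $K'$ be the parameter that Theorem 6.1 requires for one run, and set $K=4K'$.

At time $t$, the latest run began with more than half of the records of $D_t$. Conditional on the set of records in $D_t$, those records form a uniformly random subset. A class that matches $4K'$ records of $D_t$ therefore matched at least $K'$ at that start, except with probability $e^{-\Omega(K')}$. A union bound over classes and times makes the total probability at most $\delta$.

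A $K$-deniable release of $D_t$ uses only such classes, and it is also $K'$-deniable. Theorem 6.1 applies. □

## 7. CONCLUSION

We studied how many records a truthful publisher must suppress to obtain differential privacy, for a given set of admissible classes. For small $\delta$, the answer on every table lies between the costs of two levels of deniability, and these costs can be computed in polynomial time. The gap between the levels is logarithmic apart from an unavoidable overlap factor. The upper bound extends to continuous publishing, with a deniability parameter that is polylogarithmic in the number of releases.

Three limitations remain. Our objective counts suppressed records and does not rank the admissible classes by distortion. The logarithmic factors are too large for direct use, and we report no experiments. Finally, for worst-case arrival orders we have not shown how to compete, with polylogarithmic $K$, against releases that use classes which become large only later.
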